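\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Rumor Source Likelihoods on Regular Trees: A Short Proof by Symmetry of Infection Ages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tracing a rumor to its origin requires comparing the likelihoods of candidate sources. For exponential spreading on a regular tree observed at time $T$, Yu and Tan showed that the likelihoods of two adjacent nodes are in the ratio of the numbers of infected nodes on their two sides, whatever the value of $T$. We give a short proof of this theorem. When the likelihood is written in terms of how long each node has been infected, its exponent telescopes and the integrand becomes a symmetric function. The theorem then reduces to the fact that each of $n$ independent, identically distributed continuous variables is the largest with probability $1/n$. The proof uses no induction, counts no infection orders and evaluates no integral. The same argument gives the closed form of the likelihood with its constant. We also show that the ratios are all independent of $T$ only if the infected nodes have equal degrees.
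\end{abstract}

\section{Introduction}

Rumors, computer viruses and diseases spread along the links of a network, and they are usually noticed only after many nodes have been reached. The order of the infections is then lost, and the origin must be inferred from a single snapshot. Regular trees are the basic setting in which this inference can be carried out exactly.

\subsection{Source Detection Problem}

Shah and Zaman \cite{SZ11} posed source detection as maximum likelihood (ML) estimation in the susceptible-infected (SI) model. For a snapshot of prescribed size in a regular tree, they showed that the likelihood of a node is proportional to its \emph{rumor centrality}, the number of infection orders that start from it. They later analyzed this estimator on random trees \cite{SZ16}.

Yu and Tan \cite{YT} prescribe the observation time $T$ instead. Their main theorem \cite[Theorem 1]{YT} states that, on a regular tree, the likelihood ratio of two adjacent nodes is a ratio of subtree sizes and does not involve $T$. Their proof first finds the form of the likelihood \cite[Lemma 1]{YT}. Sources at leaves are treated by induction, with a convolution integral evaluated through a binomial expansion and two alternating sums. Other sources are reduced to this case, and the resulting constants are compared.

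\subsection{Root Inference Problem}

The same ratio arises when one infers the root of a randomly growing tree \cite{CSY,TCDM,CX}. In these works and in \cite{SZ11}, all admissible orders are shown to be equally likely, and the orders are then counted by a multinomial recursion. Unrolling the recursion gives the hook length formula for trees \cite{Knuth}. Cantwell, St-Onge and Young \cite[Eqs.~(3)--(6)]{CSY} avoid the unrolling by expressing the count through the two sides of an edge.

Counting also yields the theorem at a fixed time, and this is the shortest earlier route that we know. One views the spread as a continuous-time Markov chain and uses its jump probabilities to show that all orders are equally likely. One checks that its holding times are independent of the order, and finally counts the interleavings of the two sides of the edge.

\subsection{Our Approach and Main Contributions}

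We work directly with the \emph{age} of each node, the time elapsed since its infection. Our contributions are as follows.

\begin{itemize}
\item We prove \cite[Theorem 1]{YT} in full from one change of variables and one use of symmetry. The Markov chain, the sum over infection orders and their enumeration are not needed. Neither are the induction and the explicit integrals of \cite{YT}.
\item We recover \cite[Lemma 1]{YT} with its constant, and with it \cite[Theorem 2]{YT}. The line graph $d=2$ needs no separate treatment.
\item We show that the hypothesis of equal degrees is necessary for the likelihood ratios to be independent of time.
\end{itemize}

The tools are classical. The joint density of the infection times is the usual likelihood of a completely observed epidemic \cite{AB}, and the coefficient $d-2$ comes from the same edge count as in \cite{SZ11}. Lemma~\ref{lem:ages} is a version, for a labeled tree, of the theorem of Neuts and Resnick \cite{NR} that the birth times of a linear birth process, given their number, are order statistics of independent variables. The symmetry we use is the one behind R\'enyi's theory of records \cite{Renyi}, and its application to the hook length formula is folklore. Cutting the tree at the edge in question follows \cite{SZ11,CSY}. What we add is the combination of these ideas into a direct proof, and no result of these papers is assumed.

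Section~\ref{sec:model} sets up the model. Section~\ref{sec:tree} states the results for regular trees, Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix, whose first two parts form the entire proof of the main theorem.

\section{System Model}\label{sec:model}

We use the model and notation of \cite{YT}.

\subsection{Rumor Spreading Model}

Let $G$ be a finite or infinite tree in which every node $w$ has finite degree $d_w$. The edges carry independent exponential delays of rate $1$. The source is infected at time $0$. Any other node is infected at the time given by the sum of the delays on its path from the source, and it stays infected.

\subsection{Rumor Source Estimator}

Fix $T>0$ and a subtree $G_N$ of $G$ with $N\ge2$ nodes, called the rumor graph. For $v\in V(G_N)$, let $P(G_N|v,T)$ be the probability that, with source $v$, the set of nodes infected by time $T$ is exactly $V(G_N)$. The ML estimator is
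\[
\hat v\in\arg\max_{v\in V(G_N)}P(G_N|v,T).
\]
When $G_N$ is rooted at $v$, we write $g^v_w$ for the subtree formed by $w$ and its descendants, and $|g^v_w|$ for its number of nodes.

\section{Rumor Source Detector for Regular Trees}\label{sec:tree}

Throughout this section we assume that
\begin{equation}\label{eq:hyp}
d_w=d\quad\text{for every } w\in V(G_N).
\end{equation}
This covers the setting of \cite{YT}, where all non-leaf nodes of $G$ have degree $d$ and $G_N$ contains no leaf of $G$.

We begin with the example of \cite[Fig.~1]{YT}, a path with four nodes in a $3$-regular tree. Label the path $v_1v_2v_3v_4$, let $v_2$ be the source, and let $s_i$ be the age of $v_i$ at time $T$. The three edges of the path contribute the density
\[
e^{-(T-s_1)}\,e^{-(T-s_3)}\,e^{-(s_3-s_4)}.
\]
The six edges leaving the path have not yet transmitted with probability $e^{-2s_1}e^{-T}e^{-s_3}e^{-2s_4}$. The product is
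\[
e^{-3T}\,e^{-s_1}e^{-s_3}e^{-s_4},
\]
which is symmetric in the three ages. The tree survives only in the constraint $s_3>s_4$, which keeps one half of the integral over $(0,T)^3$. With source $v_1$ we get the same function of three ages, and the constraint $s_2>s_3>s_4$ keeps one sixth. Hence $v_2$ is three times as likely as $v_1$.

To state the general form of this observation, put
\[
z=\int_0^T e^{-(d-2)s}\,\mathrm{d}s,
\]
and give the nodes $w$ of $G_N$ independent \emph{labels} $X_w$ with the common density $e^{-(d-2)s}/z$ on $(0,T)$. Let $D_v$ be the event that, in $G_N$ rooted at $v$, every node other than $v$ has a larger label than each of its children.

\begin{lemma}\label{lem:ages}
Under \eqref{eq:hyp}, every $v\in V(G_N)$ satisfies
\[
P(G_N|v,T)=e^{-dT}z^{N-1}\Pr(D_v).
\]
\end{lemma}

The event $D_v$ depends only on the relative order of the labels, which is uniformly distributed. So all dependence on $T$ lies in a factor common to all candidates.

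\begin{theorem}[{\cite[Theorem 1]{YT}}]\label{thm:main}
Under \eqref{eq:hyp}, for all $T>0$ and all adjacent nodes $u,v$ of $G_N$,
\[
\frac{P(G_N|v,T)}{P(G_N|u,T)}=\frac{|g^u_v|}{N-|g^u_v|}.
\]
\end{theorem}

The reason is that $D_v$ and $D_u$ differ in a single requirement. If $v$ is the source, then $u$ must be the oldest node on its side of the edge. If $u$ is the source, the same is required of $v$. Each requirement costs a factor of one over the size of that side. In particular, at every time $T$, an ML estimator has no branch with more than $N/2$ nodes, so it is a centroid of $G_N$.

\subsection{Evaluation of the Likelihood}

Applying the same symmetry at every node gives the likelihood itself. Theorem~\ref{thm:main} does not depend on this step.

\begin{corollary}\label{cor:closed}
Under \eqref{eq:hyp},
\begin{equation}\label{eq:closed}
P(G_N|v,T)=e^{-dT}z^{N-1}\prod_{w\in V(G_N)\setminus\{v\}}\frac1{|g^v_w|}.
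\end{equation}
\end{corollary}

For $d\ge3$ we have $z=(1-e^{-(d-2)T})/(d-2)$, so \eqref{eq:closed} becomes
\[
k\,e^{-(N(d-2)+2)T}\bigl(e^{(d-2)T}-1\bigr)^{N-1},
\]
where $1/k=(d-2)^{N-1}\prod_{w\ne v}|g^v_w|$. This is \cite[Lemma 1]{YT} with the constant identified.

\subsection{Special Cases}

If $G_N$ is a star, then $\prod_{w\ne v}|g^v_w|$ equals $1$ when $v$ is the center and $N-1$ when $v$ is a leaf. These two values give \cite[Theorem 2]{YT}.

If $d=2$, then $G_N$ is a path $v_1\cdots v_N$. The expression in \cite[Lemma 1]{YT} vanishes identically in this case, but \eqref{eq:closed} remains valid with $z=T$. It gives
\[
P(G_N|v_i,T)=\frac{e^{-2T}\,T^{N-1}}{(i-1)!\,(N-i)!},
\]
in agreement with the separate calculation for \cite[Proposition 1]{YT}.

\section{Further Discussions}\label{sec:disc}

\subsection{Limitations of the Argument}

The telescoping relies on exponential delays, and on each infected node having only one possible infector. We make no claim about other delay distributions or about graphs with cycles, where \cite{YT} proposes an approximation.

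\subsection{Extension to Irregular Trees}

On an arbitrary tree the exponent still telescopes, and each age receives the coefficient $d_w-2$; see \eqref{eq:general}. Unequal degrees break the symmetry of the integrand. The next result shows that the independence of time is then lost as well.

\begin{proposition}\label{prop:converse}
On any tree $G$ with finite degrees, the ratios $P(G_N|v,T)/P(G_N|u,T)$, for $u,v\in V(G_N)$, are all independent of $T$ if and only if all nodes of $G_N$ have the same degree in $G$.
\end{proposition}

\section{Conclusion}\label{sec:concl}

On a regular tree, the ages of the infected nodes other than the source behave as independent, identically distributed variables conditioned to decrease away from the source. This one fact explains both why the observation time cancels from the likelihood ratios and why subtree sizes appear in them.

\appendix

\subsection{Proof of Lemma~\ref{lem:ages}}

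Root $G$ at $v$. For $w\in V(G_N)$, let $s_w$ be $T$ minus the infection time of $w$, so that $s_v=T$. The snapshot equals $G_N$ exactly when these ages are nonnegative and every edge from a node $a\in V(G_N)$ to a node outside $G_N$ has delay greater than $s_a$.

An edge of $G_N$ from a parent $a$ to a child $b$ has delay $s_a-s_b$. We may therefore integrate over the ages $(s_w)_{w\ne v}$ in place of these $N-1$ delays. The substitution is triangular with Jacobian $\pm1$. Up to a null set, the ages range over the set $\Delta_v$ on which $0<s_b<s_a$ for all such edges.

Put $s_b=0$ for $b\notin V(G_N)$. Then every edge from a parent $a\in V(G_N)$ to a child $b$ contributes the factor $e^{-(s_a-s_b)}$, as a density if $b\in V(G_N)$ and as a tail probability otherwise. The source is the parent in $d_v$ of these edges. Every other node $w$ of $G_N$ is the parent in $d_w-1$ of them and the child in one. Multiplying the factors gives
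\begin{equation}\label{eq:general}
P(G_N|v,T)=e^{-d_vT}\int_{\Delta_v}\prod_{w\ne v}e^{-(d_w-2)s_w}\,\mathrm{d}s.
\end{equation}
Under \eqref{eq:hyp}, the integrand is $z^{N-1}$ times the joint density of $(X_w)_{w\ne v}$, and these labels lie in $\Delta_v$ exactly when $D_v$ occurs. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following fact about a set $S$ of nodes and a node $r\in S$.

\begin{quote}
$(\ast)$ Given the labels outside $S$ and the relative order of the labels on $S\setminus\{r\}$, the label $X_r$ is the largest on $S$ with probability $1/|S|$.
\end{quote}

\noindent Indeed, given the labels outside $S$, all orders of $S$ are equally likely, and so are the $|S|$ positions at which $r$ can be inserted among the others.

Deleting the edge $uv$ splits $V(G_N)$ into sets $A\ni v$ and $B\ni u$, with $|A|=|g^u_v|$ and $|B|=N-|g^u_v|$. Let $E$ be the event that every node other than $u$ and $v$ has a larger label than each of its children. This event is the same for the roots $u$ and $v$, and it compares labels only within $A\setminus\{v\}$ and within $B\setminus\{u\}$. By transitivity,
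\begin{align*}
D_v&=E\cap\{X_u\text{ is the largest label on }B\},\\
D_u&=E\cap\{X_v\text{ is the largest label on }A\}.
\end{align*}
Hence $(\ast)$ gives
\[
\Pr(D_v)=\frac{\Pr(E)}{|B|},\qquad \Pr(D_u)=\frac{\Pr(E)}{|A|}.
\]
Some order of the labels satisfies $E$, so $\Pr(E)>0$. By Lemma~\ref{lem:ages}, the likelihood ratio is $|A|/|B|$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:closed}}

Let $M_w$ be the event that $X_w$ is the largest label on $g^v_w$, so that $D_v=\bigcap_{w\ne v}M_w$. List the nodes other than $v$ with ancestors before descendants. If $y$ comes after $w$, then $g^v_y$ is either contained in $g^v_w\setminus\{w\}$ or disjoint from $g^v_w$. By $(\ast)$, the event $M_w$ therefore has probability $1/|g^v_w|$ given all later events in the list. Multiplying these conditional probabilities and applying Lemma~\ref{lem:ages} gives \eqref{eq:closed}. \hfill$\blacksquare$

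\subsection{Proof of Proposition~\ref{prop:converse}}

Equal degrees suffice by Lemma~\ref{lem:ages}. For the converse, put $L_v(T)=e^{2T}P(G_N|v,T)$, and write $u\sim v$ for adjacency in $G_N$. For $u\sim v$, let $F^v_u(T)$ be the integral of $\prod_{w\in g^v_u}e^{-(d_w-2)s_w}$ over all ages in $(0,T)$ that decrease away from $u$ in $g^v_u$. These functions are smooth and positive for $T>0$, and they vanish at $T=0$.

Formula \eqref{eq:general} holds for arbitrary degrees, and it factors over the branches at $v$:
\begin{equation}\label{eq:factor}
L_v=e^{-(d_v-2)T}\prod_{u\sim v}F^v_u .
\end{equation}
Differentiating $F^u_v$ in the upper limit of $s_v$ gives
\[
(F^u_v)'=e^{-(d_v-2)T}\prod_{c\sim v,\;c\ne u}F^v_c .
\]
Thus $L_v=(F^u_v)'F^v_u$ and, symmetrically, $L_u=F^u_v(F^v_u)'$.

Suppose that all ratios are constant. Then $L_w=k_wI'$ for constants $k_w>0$ and a single function $I$ with $I(0)=0$. Integrating $L_u+L_v=(F^u_vF^v_u)'$ gives $F^u_vF^v_u=(k_u+k_v)I$, and so
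\[
\frac{(F^v_u)'}{F^v_u}=\frac{L_u}{F^u_vF^v_u}=\frac{k_u}{k_u+k_v}\cdot\frac{I'}{I}.
\]
The logarithmic derivative of \eqref{eq:factor} now reads
\[
\frac{I''}{I'}=2-d_v+\theta_v\frac{I'}{I},\qquad
\theta_v=\sum_{u\sim v}\frac{k_u}{k_u+k_v}.
\]
For any two nodes $v,w$ of $G_N$, subtraction yields
\[
d_v-d_w=(\theta_v-\theta_w)\,I'/I\quad\text{for all }T>0.
\]
Since $\log I\to-\infty$ as $T\downarrow0$, its derivative $I'/I$ is unbounded. This forces $\theta_v=\theta_w$, and hence $d_v=d_w$. \hfill$\blacksquare$

\begin{thebibliography}{10}

\bibitem{SZ11}
D.~Shah and T.~Zaman, ``Rumors in a network: Who's the culprit?'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp.~5163--5181, 2011.

\bibitem{SZ16}
D.~Shah and T.~Zaman, ``Finding rumor sources on random trees,'' \emph{Oper. Res.}, vol.~64, no.~3, 2016; arXiv:1110.6230.

\bibitem{YT}
P.-D. Yu and C.~W. Tan, ``Unraveling the viral spread of misinformation: Maximum-likelihood estimation and starlike tree approximation in Markovian spreading models,'' arXiv:2403.14890, 2024.

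\bibitem{CSY}
G.~T. Cantwell, G.~St-Onge, and J.-G. Young, ``Inference for growing trees,'' arXiv:1910.04788, 2019.

\bibitem{TCDM}
G.~Tim\'ar, R.~A. da~Costa, S.~N. Dorogovtsev, and J.~F.~F. Mendes, ``Choosing among alternative histories of a tree,'' arXiv:2003.04378, 2020.

\bibitem{CX}
H.~Crane and M.~Xu, ``Inference on the history of a randomly growing tree,'' arXiv:2005.08794, 2020.

\bibitem{Knuth}
D.~E. Knuth, \emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}, 2nd~ed. Addison-Wesley, 1998, Sec.~5.1.4, Exercise~20.

\bibitem{AB}
H.~Andersson and T.~Britton, \emph{Stochastic Epidemic Models and Their Statistical Analysis}. Springer, 2000.

\bibitem{NR}
M.~F. Neuts and S.~I. Resnick, ``On the times of births in a linear birthprocess,'' \emph{J. Austral. Math. Soc.}, vol.~12, pp.~473--475, 1971.

\bibitem{Renyi}
A.~R\'enyi, ``Th\'eorie des \'el\'ements saillants d'une suite d'observations,'' \emph{Ann. Fac. Sci. Univ. Clermont-Ferrand}, vol.~8, pp.~7--13, 1962.

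\end{thebibliography}

\end{document}
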